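# Wavelet-based Estimation for Additive Regression without Exact Additivity: the Adaptive Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive models can be fitted at a one-dimensional rate, but few regression functions are exactly additive. Estimators that weight the responses by an inverse design density remain meaningful without additivity, since they target the sum of the main effects. For exactly additive functions with $s$-smooth components and a $\beta$-smooth design density on $[0,1]^p$, Schnaidt Grez and Vidakovic gave such an estimator with squared $\mathbb L_2$ risk $O\big(n^{-\frac{2\beta}{2\beta+p}\cdot\frac{s}{s+2}}\big)$.

In this paper we remove the additivity assumption. We determine the minimax risk up to constants for all $s,\beta>0$, all $p\ge2$ and every size $\delta$ of the interactions, which need not be smooth. One estimator attains this risk without knowing $s$, $\beta$ or $\delta$, and it needs only two moments of the response.

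For arbitrary bounded interactions and $s\ge1/2$, the rate is
$$n^{-\frac{2s}{2s+1}}+n^{-\frac{4\beta}{2\beta+p+\min(1,\,\beta/s)}},$$
which is always faster than the earlier one. The estimator uses a spectral step to learn which directions need a bias correction. We also show that, in part of the parameter range, every estimator that is linear in the responses loses a power of $n$.

**Keywords:** Wavelets, non-parametric regression, additive models, model misspecification, adaptive minimax estimation

## 1. Introduction

Additive regression describes the effect of predictors $\mathbf X\in[0,1]^p$ on a response $Y$ by $p$ curves. These curves are defined whether or not $m(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$ is additive. Writing $\mathbf x_{(-j)}$ for $\mathbf x$ without its $j$-th entry, put
$$f_0=\int m\,d\mathbf x,\qquad f_j(x_j)=\int m\,d\mathbf x_{(-j)}-f_0,\qquad f=\mathcal Am:=f_0+\sum_{j=1}^pf_j .\tag{1}$$
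The operator $\mathcal A$ is the orthogonal projection of $\mathbb L_2([0,1]^p)$ onto the additive functions. We call $f$ the additive part of $m$.

Schnaidt Grez and Vidakovic (2018) [23] estimate the wavelet coefficients of the $f_j$ by averages weighted with $1/\hat h$, where $\hat h$ estimates the design density $h$. The population versions of their averages equal the coefficients of (1) for any $m$, but their analysis assumes $m=f$. For $f_j\in W_2^s$ and a $\beta$-Hölder density, their main result (Proposition 7, with $s=N+1$) is
$$\mathbb E\|\hat f-f\|_2^2\le C\,n^{-\frac{2\beta}{2\beta+p}\cdot\frac{s}{s+2}} .\tag{2}$$

We drop the assumption $m=f$ and replace (2) by the exact minimax rate, as a function of $n$ and of $\|m-f\|_2$. The closest earlier work falls into four groups.

(i) **Exactly additive models.** Stone (1985) [24] obtained the optimal rate $n^{-2s/(2s+1)}$, which already improves on (2). Later work gave adaptive wavelet estimators (Zhang and Wong, 2003 [27]), sharp constants (Horowitz et al., 2006 [13]) and weaker conditions on the nuisance components (Wahl, 2014 [26]). Jirak et al. (2026) [14] and Ferrere et al. (2026) [9] treat growing dimension. We claim no new rate for $m=f$. Our result shows exactly how far from additivity Stone's rate persists, and what replaces it afterwards.

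(ii) **Least squares and back-fitting.** Without additivity, these methods estimate the additive projection in $\mathbb L_2(h)$ ([24]; Mammen et al., 1999 [19]). That projection depends on the design and can differ from $f$ by the order of the interactions. For $h=1+\frac12\cos2\pi x_2$ and $m=\delta\cos2\pi x_1\cos2\pi x_2$, it is $\frac\delta4\cos 2\pi x_1$, whereas $f=0$.

(iii) **Marginal integration and inverse density weighting.** Averages such as (1) are the target of Linton and Nielsen (1995) [16]. Hengartner and Sperlich (2005) [11] reach the univariate rate when the design density is sufficiently smooth. Delyon and Portier (2016) [6] and Holzmann and Meister (2024) [12] study single integrals weighted by an inverse density.

(iv) **Higher-order bias corrections.** These were developed by Robins et al. (2008) [21]; see also McClean et al. (2024) [20]. They lead to minimax rates for heterogeneous treatment effects (Kennedy et al., 2024 [15]; Liu and Neykov, 2026 [17]). For partial means, Bonvini and Kennedy (2022) [4] and Zhang et al. (2026) [28] give pointwise upper bounds, and [4] leaves their optimality open. For fixed $\delta$, the term $T_1$ in our rate has the form familiar from this literature. We show that under $\mathbb L_2$ loss linear estimators cannot beat $T_1$, while non-linear ones can.

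To our knowledge the minimax rate, the spectral step and the gap between linear and non-linear estimators are new. The other tools are borrowed:

- second-order expansions on independent subsamples [20, 21];
- truncated means combined over a net [5, 18];
- Lepski's rule [10] and selection by pairwise comparisons [2];
- mixtures over random signs for lower bounds [3, 22];
- averaging over signs to bound the risk of linear estimators [8].

### 1.1. About Piecewise Polynomial Wavelets

We use the multiresolution spaces of Alpert's multiwavelets [1], which require no periodicity. Fix an integer $D\ge1$. The letters $\ell,K,L$ always denote powers of two. Unmarked norms and inner products are those of Lebesgue $\mathbb L_2$.

Let $V_\ell$ consist of the functions that are polynomials of degree at most $D$ in each variable on every dyadic cube of side $1/\ell$. It has an orthonormal basis with $(D+1)^p$ functions supported on each cube, all bounded by a constant times $\ell^{p/2}$. The projection $P_\ell$ onto $V_\ell$ is therefore bounded in the supremum norm, uniformly in $\ell$. Its kernel $P_\ell(\mathbf x,\mathbf z)$ is $O(\ell^p)$ and vanishes unless both points lie in the same cube.

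Let $U_K$ and $\Pi_K$ be the univariate space and projection, so that $\dim U_K=(D+1)K$. For $0<s,\beta\le D$ we have the standard approximation bounds [7]
$$\|h-P_\ell h\|_\infty\le C\ell^{-\beta}\|h\|_{C^\beta},\qquad \|u-\Pi_Ku\|\le CK^{-s}\|u\|_{W_2^s}.\tag{3}$$
Here $\|h\|_{C^\beta}$ is the maximum of the supremum norms of the derivatives of order less than $\beta$ and of the Hölder constants, with exponent $\beta+1-\lceil\beta\rceil$, of the highest of these derivatives.

## 2. Wavelet-based Estimation of the Additive Part

### 2.1. Problem statement and derivation of the Estimator

We observe $n$ independent copies of $(\mathbf X,Y)$. The numbers $p\ge2$, $M\ge2$ and $D$ are fixed and known. For unknown $s,\beta\in(0,D]$ and $\delta\in[0,1]$, let $\mathcal P(s,\beta,\delta)$ be the set of distributions satisfying:

**(A1)** $\mathbf X$ has a density $h$ on $[0,1]^p$ with $1/M\le h\le M$ and $\|h\|_{C^\beta}\le M$.

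**(A2)** $\mathbb E[Y^2\mid\mathbf X]\le M^2$.

**(A3)** $\|f_j\|_{W_2^s}\le M$ for $j=1,\dots,p$.

**(A4)** $\|m-f\|\le M\delta$.

#### Remarks

(i) For $M$ large enough, the model of [23] with bounded Sobolev norms is contained in the case $\delta=0$. For $\delta=1$, condition (A4) is no restriction, because $\|m-f\|\le\|m\|\le M$.

(ii) Constants $C,c>0$ depend only on $(p,M,D,s,\beta)$. Constants written $C_0$ depend only on $(p,M,D)$, so the estimator may use them. All of them may change from line to line. We take $n\ge n_0(p,M,D,s,\beta)$ throughout, and $\delta$ may depend on $n$.

(iii) "With high probability" means that the failure probability decays faster than any power of $n$, uniformly over the class and over $\delta$.

Half of the sample is used to build the density estimator $\hat h$ of Appendix A. It takes values in $[1/M,M]$, and with high probability
$$\|1-h/\hat h\|_\infty\le C\zeta_n,\qquad \zeta_n=(n^{-1}\log^2n)^{\beta/(2\beta+p)}.\tag{4}$$
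The analysis of the later steps is conditional on $\hat h$ and assumes (4).

From the other half we take four pairs $(S,S')$ of subsamples. The eight subsamples are disjoint, and their sizes are independent Poisson variables with mean $\nu=n/32$. If the data run out, which has probability at most $e^{-cn}$, we set $\hat f=0$. We may therefore analyze the subsamples as independent Poisson processes. Their restrictions to disjoint cubes are independent, and $\nu^{-1}\sum_{i\in S}q(\mathbf X_i,Y_i)$ has mean $\mathbb Eq$ and variance $\mathbb Eq^2/\nu$.

Let $\ell_0$ be the least power of two with $\ell_0^p\ge n$. Let $\Lambda$ and $\mathcal K$ be the sets of powers of two in $[\ell_0,n]$ and $[\log^4n,n]$ respectively. Sums over $\ell$ run over $\Lambda$.

The function $f^{[K]}=f_0+\sum_j\Pi_Kf_j$ satisfies $\|f-f^{[K]}\|\le CK^{-s}$. Since $|m|\le M$, both $f$ and $f^{[K]}$ are bounded by some $M_1=M_1(p,M,D)$. Let $\mathcal B$ be the set of additive functions bounded by $M_1$. Let $\mathcal B_K$ be its compact convex subset with components in $U_K$.

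#### 2.1.1. Derivation of the estimator for one coefficient

Given a preliminary fit $a\in\mathcal B$, define
$$Z_i=\frac{Y_i-a(\mathbf X_i)}{\hat h(\mathbf X_i)^2},\qquad g=\frac{(m-a)h}{\hat h^2},$$
$$h_{\ell_0}=2\hat h-P_{\ell_0}h,\qquad h_\ell=P_{\ell/2}h-P_\ell h\quad(\ell>\ell_0).$$
Since $\sum_{\ell\le L}h_\ell=2\hat h-P_Lh$, we have the identity
$$m-a-\sum_{\ell\le L}gh_\ell=(m-a)(1-h/\hat h)^2-g\,(h-P_Lh).$$
By (3) and (4),
$$\Big\|m-a-\sum_{\ell\le L}gh_\ell\Big\|\le C\|m-a\|\,(\zeta_n^2+L^{-\beta}).\tag{5}$$

We next estimate $\langle gh_\ell,e\rangle$ for a function $e$ with $\|e\|\le1$. Let $\tilde h_\ell$ be $h_\ell$ with each $P_kh$ replaced by $\nu^{-1}\sum_{i\in S'}P_k(\cdot,\mathbf X_i)$. For each dyadic cube $R$ of side $2/\ell$, put
$$\xi_R=\frac1\nu\sum_{i\in S,\ \mathbf X_i\in R}Z_i\,e(\mathbf X_i)\,\tilde h_\ell(\mathbf X_i).\tag{6}$$
For $v,N>0$, the *$(v,N)$-truncated sum* of a family of numbers is their sum after each has been clipped to $[-\sqrt{v/N},\sqrt{v/N}]$. Let $\hat\theta_\ell(a,e,N)$ be the truncated sum of (6) with $v=C_0\ell^p/n^2$, where $C_0$ is sufficiently large.

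#### 2.1.2. Derivation of the selection rule

Let $\mathcal C\subset\mathcal B$ be finite, and set $N=2\log|\mathcal C|+\log^2n$. For distinct $a,a'\in\mathcal C$, let $e_{aa'}=(a'-a)/\|a'-a\|$. Apply Lepski's rule (Lemma A.2), with $\sigma_L=C_0\sqrt{NL^p}/n$, to the numbers
$$\sum_{\ell\le L}\hat\theta_\ell(a,e_{aa'},N),\qquad L\in\Lambda,$$
and call the result $t(a,a')$. The *selected element* $\hat a$ minimizes $\max_{a'\ne a}|t(a,a')|$ over $a\in\mathcal C$.

For each $K\in\mathcal K$, the pilot $a_K$ is the element selected from a minimal $n^{-1}$-net of $\mathcal B_K$, using the first pair of subsamples.

#### 2.1.3. Derivation of the correction subspaces

Fix $K\in\mathcal K$ and a coordinate $j$, and take $a=a_K$. Regard $U=U_K$ as a space of functions of $x_j$, and let $\Pi$ be the projection of $\mathbb L_2([0,1]^p)$ onto it. By (5), the function $u_j=\Pi(m-a_K)$ is close to the sum of the corrections
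$$v_\ell=\Pi(gh_\ell).$$

Estimating $v_\ell$ costs a variance of order $\ell^p/n^2$ in each direction, so we want to use few directions. For $\ell_0<\ell\le K$, define the positive semidefinite operator $G$ on $U$ by
$$\langle\phi,G\phi'\rangle=\langle P_\ell(g\phi),P_\ell(g\phi')\rangle .$$
We will see that $v_\ell$ is small wherever $G$ is small, and that $\operatorname{tr}G\le C\ell\|g\|^2$ however large $K$ is. This suggests correcting only along the leading eigenvectors of $G$.

Write $U=\bigoplus_IU^I$, where $I$ runs over the $\ell$ dyadic intervals of length $1/\ell$ and $U^I$ consists of the elements supported on $I$. The operator $G$ is block diagonal for this decomposition. For a block diagonal $H$ with blocks $H_I$, put
$$\|H\|_{\rm av}=\frac1\ell\sum_I\|H_I\|_{\rm op}.$$

Take a $1/4$-net of the unit sphere of each $U^I$, with at most $9^{\dim U^I}$ points. Let $\mathcal N$ be the set of functions $\ell^{-1/2}\sum_I\phi_I$ with each $\phi_I$ in the corresponding net. Using the second pair of subsamples, put
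$$W_\phi=\frac1\nu\sum_{i\in S}Z_i\,\phi(\mathbf X_i)\,P_\ell(\cdot,\mathbf X_i),$$
and define $W'_\phi$ in the same way from $S'$. Let $\hat G(\phi,\phi')$ be the truncated sum of the numbers $\int_RW_\phi W'_{\phi'}$ over the dyadic cubes $R$ of side $1/\ell$, with $v=C_0\ell^p/n^2$ and $N=6\dim U$.

Let $\hat G$ be a symmetric block diagonal operator $H$ minimizing
$$\max_{\phi,\phi'\in\mathcal N}\big|\langle\phi,H\phi'\rangle-\hat G(\phi,\phi')\big| .$$
Finally, let $\hat E_{\ell,d}$ be the range of a block diagonal orthogonal projection $Q$ that minimizes $\|(1-Q)\hat G(1-Q)\|_{\rm av}$ among those of rank at most $d$.

#### 2.1.4. Derivation of the estimator for $f$

For $K\in\mathcal K$ and $L\in\Lambda$, we consider two choices of subspaces $E_\ell\subset U$ and numbers $d_\ell\ge\dim E_\ell$, for $\ell\le L$.

- *Full correction.* Take $E_\ell=U$ and $d_\ell=\dim U$ at all levels.
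- *Reduced correction*, defined when $L\le K$. Do the same at level $\ell_0$. For $\ell>\ell_0$, take $d_\ell=\ell(L/\ell)^p$ and $E_\ell=\hat E_{\ell,d_\ell}$.

Take a $1/2$-net of the unit sphere of $E_\ell$ with at most $5^{d_\ell}$ points. Using the third pair of subsamples, let $\hat v_\ell$ minimize
$$\max_{e\text{ in the net}}\big|\langle w,e\rangle-\hat\theta_\ell(a_K,e,3d_\ell)\big|$$
over $w\in E_\ell$. Put $\hat u_j=\sum_{\ell\le L}\hat v_\ell$. After doing this for every $j$, project
$$a_K+\sum_{j=1}^p\hat u_j-(p-1)\int\hat u_1\tag{7}$$
onto $\mathcal B_K$. This gives the candidates $\hat f^{\rm full}_{K,L}$ and $\hat f^{\rm red}_{K,L}$.

The final estimator $\hat f$ is the element selected from these $O(\log^2n)$ candidates, using the fourth pair of subsamples. Its definition does not involve $s$, $\beta$ or $\delta$.

### 2.2. Asymptotic Properties of the Estimator

In this section we assume (A1)–(A4) and bound the error of each step, conditionally on the subsamples used earlier.

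#### Proposition 1

For $a\in\mathcal B$, $\|e\|\le1$, $\ell\in\Lambda$ and $N>0$, with probability at least $1-2e^{-N}$,
$$|\hat\theta_\ell(a,e,N)-\langle gh_\ell,e\rangle|\le C_0\sqrt{N\ell^p}/n .$$
See Appendix B for the proof.

#### Proposition 2

With high probability, the element $\hat a$ selected from $\mathcal C$ satisfies
$$\|\hat a-f\|\le7\min_{a\in\mathcal C}\|a-f\|+C\rho,\qquad \rho=\delta\zeta_n^2+\min_{L\in\Lambda}\Big(\delta L^{-\beta}+\frac{\sqrt{NL^p}}n\Big).$$
See Appendix C for the proof.

#### Proposition 3

Let $\ell_0<\ell\le K$. With high probability, for all integers $d\ge1$,
$$\operatorname{dist}(v_\ell,\hat E_{\ell,d})^2\le C\ell^{-2\beta}\Big(\frac{\ell\,\|m-a_K\|^2}{d}+\frac{\sqrt{K\ell^p}}n\Big).$$
See Appendix D for the proof.

#### Proposition 4

Put $\Delta_{K,L}=K^{-2s}+K/n+\delta^2\zeta_n^4+\delta^2L^{-2\beta}$. With high probability,
$$\|\hat f^{\rm full}_{K,L}-f\|^2\le C\Big(\Delta_{K,L}+\frac{KL^p}{n^2}\Big).\tag{8}$$
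If $\beta<p/2$ and $L\le K$, then with high probability also
$$\|\hat f^{\rm red}_{K,L}-f\|^2\le C\Big(\Delta_{K,L}+\frac{L^{p+1}}{n^2}+L^{-2\beta}\frac{\sqrt{KL^p}}n\Big).\tag{9}$$
See Appendix E for the proof.

### 2.3. $\mathbb L_2$ Risk Analysis of the Estimator $\hat f$

For $0<\delta\le1$, define
$$T_0=n^{-\frac{2s}{2s+1}},\qquad T_1=\Big(\frac{\delta^{p}}{n^{2\beta}}\Big)^{\frac2{2\beta+p+\beta/s}},$$
$$T_2=\Big(\frac{\delta^{p+1}}{n^{2\beta}}\Big)^{\frac2{2\beta+p+1}},\qquad T_3=\Big(\frac{\delta^{p-4\beta}}{n^{2\beta}}\Big)^{\frac2{p+\beta/s}},$$
and
$$\Psi_n(\delta)=T_0+\min\{T_1,\;T_2+T_3\}.\tag{10}$$
For $\delta=0$, set $T_1=T_2=T_3=0$. The next two propositions form our main result.

#### Proposition 5

For all $s,\beta\in(0,D]$ and $\delta\in[0,1]$, the estimator $\hat f$ of Section 2.1.4 satisfies
$$\sup_{\mathcal P(s,\beta,\delta)}\mathbb E\|\hat f-f\|^2\le C\,\Psi_n(\delta).$$
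See Appendix F for the proof.

#### Proposition 6

For all $s,\beta\in(0,D]$ and $\delta\in[0,1]$, every estimator $\tilde f$ satisfies
$$\sup_{\mathcal P(s,\beta,\delta)}\mathbb E\|\tilde f-f\|^2\ge c\,\Psi_n(\delta).$$
This holds even if $s,\beta,\delta$ are known and $Y-m(\mathbf X)$ is standard normal and independent of $\mathbf X$. See Appendix G for the proof.

#### Proposition 7

Let $\tilde f=\sum_iY_i\,\alpha_i$, where the functions $\alpha_i\in\mathbb L_2([0,1]^p)$ may depend on $\mathbf X_1,\dots,\mathbf X_n$ in any way. Then, again even with standard normal errors,
$$\sup_{\mathcal P(s,\beta,\delta)}\mathbb E\|\tilde f-f\|^2\ge c\,(T_0+T_1).$$
See Appendix H for the proof.

#### Remarks and comments

(i) **Comparison with (2).** For $\delta=1$ and $s\ge1/2$ we have $T_3\le T_2$, so
$$\Psi_n(1)\asymp n^{-\frac{2s}{2s+1}}+n^{-\frac{4\beta}{2\beta+p+\min(1,\beta/s)}}.\tag{11}$$
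The first exponent exceeds $s/(s+2)$ and the second exceeds $2\beta/(2\beta+p)$. The exponent in (2) is the product of these two numbers, each less than one. Thus $\hat f$ improves on (2) by a power of $n$ even without additivity. Under additivity the same estimator has Stone's rate.

(ii) **When additivity is unnecessary.** For $s\ge1/2$, Stone's rate is attainable under arbitrary bounded interactions if and only if
$$\beta\ge\min\Big\{\frac{ps}{2s+1},\ \frac{(p+1)s}{2s+2}\Big\}.$$
For every $s$ and $\beta$, it is attainable whenever $\delta\le n^{\beta/p-s/(2s+1)}$, because then $T_1\le T_0$.

(iii) **Linear estimators.** Proposition 7 covers the estimator of [23] with any density estimator, and any marginal integration or higher-order estimator whose weights depend only on the design. For $\delta=1$ and $1/2\le s<\beta<ps/(2s+1)$, all of these are slower than (11) by a power of $n$.

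(iv) **Components.** The terms of (1) are orthogonal, so Proposition 5 also bounds the risk for the intercept and for each $f_j$.

### 2.4. Illustration and practical considerations

The table gives the exponent $\kappa$ in the rate $n^{-\kappa}$ for $s=2$, where Stone's exponent is $4/5$.

| $p$ | $\beta$ | Bound (2), $\delta=0$ | Linear estimators at best, $\delta=1$ | Minimax, $\delta=1$ |
|---|---|---|---|---|
| 3 | 2 | 2/7 | 4/5 | 4/5 |
| 6 | 2 | 1/5 | 8/11 | 8/11 |
| 8 | 3 | 3/14 | 24/31 | 4/5 |
| 20 | 3 | 3/26 | 24/55 | 4/9 |

All four terms of (10) are needed. Take the last row with $\delta=n^{-t}$. As $t$ increases from zero, the rate is successively $T_2$, $T_3$, $T_1$ and $T_0$, with transitions at $t=22/157$, $6/35$ and $1/4$.

Averaging $\hat f$ over the Poisson subsample sizes removes the randomization and does not increase the risk. The nets have exponential size, so the construction is not a practical algorithm as it stands.

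### 2.5. Conclusions and Discussion

The minimax $\mathbb L_2$ risk for the additive part of a regression function has order (10), uniformly in the distance from additivity. Adapting to that distance and to both smoothness indices costs only a constant factor. Second-order bias correction is not always the best possible, because the bias lies near a subspace of small dimension that can be learned from the responses.

We have kept $p$ fixed and have not used any smoothness that the interactions may have. These extensions, and a polynomial-time version of the estimator, are not treated here.

## Appendix A. Two auxiliary results and the density estimator

**Lemma A.1.** Let $\xi_R$ be finitely many independent random variables with $\sum_R\mathbb E\xi_R^2\le v$. With probability at least $1-2e^{-N}$, their $(v,N)$-truncated sum is within $4\sqrt{vN}$ of $\sum_R\mathbb E\xi_R$.

*Proof.* Put $t=\sqrt{v/N}$. Clipping changes the total mean by at most $\sum_R\mathbb E\xi_R^2/t\le\sqrt{vN}$. The centered clipped variables are bounded by $2t$ and have total variance at most $v$. By Bernstein's inequality, with the stated probability their sum is at most $\sqrt{2vN}+4tN/3\le3\sqrt{vN}$ in absolute value. ∎

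**Lemma A.2 (Lepski's rule).** Let $z_L$ be finitely many elements of a normed space with $\|z_L-z\|\le b_L+\sigma_L$. Suppose $b_L\ge0$ is non-increasing and $\sigma_L\ge0$ is non-decreasing in $L$. Let $\hat L$ minimize
$$\Gamma(L)=\max_{L'\ge L}\big(\|z_L-z_{L'}\|-2\sigma_{L'}\big)_++2\sigma_L .$$
Then $\|z_{\hat L}-z\|\le5\min_L(b_L+\sigma_L)$.

*Proof.* Monotonicity gives $\Gamma(L)\le2b_L+2\sigma_L$. Whichever of $L$ and $\hat L$ is larger, $\|z_L-z_{\hat L}\|\le\Gamma(L)+\Gamma(\hat L)\le2\Gamma(L)$. The triangle inequality finishes the proof. ∎

**The density estimator.** For $1\le\ell^p\le n/\log^2n$, let $z_\ell$ be the average of $P_\ell(\cdot,\mathbf X_i)$ over the first half of the sample. A basis function of $V_\ell$, evaluated at $\mathbf X$, has second moment at most $M$ and is bounded by $C_0\ell^{p/2}$. By Bernstein's inequality and a union bound, with high probability all the empirical coefficients are within $C_0n^{-1/2}\log n$ of their means. On this event,
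$$\|z_\ell-h\|_\infty\le C\ell^{-\beta}+C_0\sqrt{\ell^p/n}\,\log n .$$
Apply Lemma A.2 in the supremum norm, and clip the result to $[1/M,M]$ to obtain $\hat h$. Comparison with $\ell\asymp(n/\log^2n)^{1/(2\beta+p)}$ gives (4).

## Appendix B. Proof of Proposition 1

We have $h(\mathbf x)\,\mathbb E[Z\mid\mathbf X=\mathbf x]=g(\mathbf x)$, $|g|\le C_0$ and $\mathbb E[Z^2\mid\mathbf X]\le C_0$. The function $\tilde h_\ell$ is unbiased for $h_\ell$. The kernel bounds and $\ell^p\ge n$ give $\mathbb E\tilde h_\ell(\mathbf x)^2\le C_0\ell^p/n$.

The variable $\xi_R$ in (6) depends only on the points of $S$ and $S'$ that fall in $R$. Hence the $\xi_R$ are independent, and $\sum_R\mathbb E\xi_R=\langle gh_\ell,e\rangle$. Since $R$ has volume at most $2^p/n$, the Cauchy–Schwarz inequality gives
$$\mathbb E[\xi_R^2\mid S']\le\Big(\int_Rge\tilde h_\ell\Big)^2+\frac{C_0}n\int_Re^2\tilde h_\ell^2\le\frac{C_0}n\int_Re^2\tilde h_\ell^2 .$$
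Therefore $\sum_R\mathbb E\xi_R^2\le C_0\ell^p/n^2$, and Lemma A.1 applies. ∎

## Appendix C. Proof of Proposition 2

Proposition 1 holds for all pairs $(a,a')$ and all levels at once, except with probability at most $2|\Lambda|e^{-\log^2n}$. Since $e_{aa'}$ is additive, $\langle m-a,e_{aa'}\rangle=\langle f-a,e_{aa'}\rangle$. Also $\|m-a\|\le M\delta+\|f-a\|$. By (5), a geometric sum over the levels, and Lemma A.2,
$$\begin{aligned}|t(a,a')-\langle f-a,e_{aa'}\rangle|&\le C\min_{L\in\Lambda}\Big\{(\delta+\|f-a\|)(\zeta_n^2+L^{-\beta})+\frac{\sqrt{NL^p}}n\Big\}\\&\le\tfrac12\|f-a\|+C\rho .\end{aligned}$$
The last step uses $\zeta_n^2+\ell_0^{-\beta}\to0$.

Let $a^*$ be an element of $\mathcal C$ closest to $f$, and suppose $\hat a\ne a^*$. By the definition of $\hat a$,
$$|t(\hat a,a^*)|\le\max_{a'}|t(a^*,a')|\le\tfrac32\|f-a^*\|+C\rho .$$
Consequently,
$$\|a^*-\hat a\|\le\|f-a^*\|+\langle f-\hat a,e_{\hat aa^*}\rangle\le\tfrac52\|f-a^*\|+\tfrac12\|f-\hat a\|+C\rho .$$
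Insert this in $\|f-\hat a\|\le\|f-a^*\|+\|a^*-\hat a\|$ and rearrange. ∎

## Appendix D. Proof of Proposition 3

### Computations for the trace of $G$

Let $\varphi$ be a basis function of $V_\ell$ supported on the cube $R$. Then $\int\varphi^2d\mathbf x_{(-j)}\le C\ell$ for every $x_j$. By the Cauchy–Schwarz inequality,
$$\|\Pi(g\varphi)\|^2\le\int\Big(\int g\varphi\,d\mathbf x_{(-j)}\Big)^2dx_j\le C\ell\int_Rg^2 .$$
Summing over the basis gives
$$\operatorname{tr}G=\sum_\varphi\|\Pi(g\varphi)\|^2\le C\ell\,\|m-a_K\|^2.\tag{D.1}$$

### Computations for the error of $\hat G$

The function $W_\phi$ is unbiased for $P_\ell(g\phi)$. The variables $\int_RW_\phi W'_{\phi'}$ are independent over $R$, and their means add up to $\langle\phi,G\phi'\rangle$.

Every $\phi\in\mathcal N$ satisfies $\int_R\phi^2=\ell^{-p}$. Since $\int P_\ell(\mathbf x,\mathbf z)^2d\mathbf x\le C_0\ell^p$,
$$\mathbb E\int_RW_\phi^2\le\int_Rg^2\phi^2+\frac{C_0\ell^p}n\int_R\phi^2\le\frac{C_0}n .$$
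The Cauchy–Schwarz inequality and the independence of $S$ and $S'$ now give
$$\sum_R\mathbb E\Big(\int_RW_\phi W'_{\phi'}\Big)^2\le\frac{C_0\ell^p}{n^2}.$$

There are at most $81^{\dim U}$ pairs $(\phi,\phi')$. By Lemma A.1, except with probability at most $2e^{-\dim U}$, every $\hat G(\phi,\phi')$ is within $C\sqrt{K\ell^p}/n$ of $\langle\phi,G\phi'\rangle$. This event has high probability because $K\ge\log^4n$.

For block diagonal $H$ we have $\langle\phi,H\phi'\rangle=\ell^{-1}\sum_I\langle\phi_I,H_I\phi_I'\rangle$. The $1/4$-net property, applied separately in each block, gives $\|H\|_{\rm av}\le2\max_{\phi,\phi'\in\mathcal N}\langle\phi,H\phi'\rangle$. Since $G$ competes in the minimization that defines $\hat G$, we obtain
$$\|\hat G-G\|_{\rm av}\le C\sqrt{K\ell^p}/n.\tag{D.2}$$

### Computations for the distance

Choose an eigenbasis of $G$ block by block, and let $Q^*$ project onto the $\min(d,\dim U)$ leading eigenvectors. The remaining eigenvalues are at most $\operatorname{tr}G/d$. Comparing the projection $Q$ onto $\hat E_{\ell,d}$ with $Q^*$ yields
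$$\|(1-Q)G(1-Q)\|_{\rm av}\le\operatorname{tr}G/d+2\|\hat G-G\|_{\rm av}.\tag{D.3}$$

For $\ell>\ell_0$ we have $h_\ell\in V_\ell$, and $\|h_\ell\|_\infty\le C\ell^{-\beta}$ by (3). Hence, for $\phi\in U^I$,
$$\langle\phi,v_\ell\rangle^2=\big\langle P_\ell(g\phi),\,h_\ell\mathbf 1_{\{x_j\in I\}}\big\rangle^2\le C\ell^{-2\beta-1}\langle\phi,G\phi\rangle .$$
Take the supremum over $\phi\in U^I$ with $\|\phi\|\le1$ and $Q\phi=0$, and sum over $I$:
$$\|(1-Q)v_\ell\|^2\le C\ell^{-2\beta}\,\|(1-Q)G(1-Q)\|_{\rm av}.$$
The claim follows from (D.1)–(D.3). ∎

## Appendix E. Proof of Proposition 4

The net that defines $a_K$ has log-cardinality at most $CK\log n$. Proposition 2, with $L=\ell_0$ in $\rho$, shows that with high probability
$$\bar\delta:=\|m-a_K\|\le C\big(\delta+K^{-s}+\sqrt{K\log n/n}\big).$$
Since $\zeta_n^2+L^{-\beta}\le Cn^{-c}$ for $L\in\Lambda$, it follows that
$$\bar\delta\,(\zeta_n^2+L^{-\beta})\le C\Delta_{K,L}^{1/2}.\tag{E.1}$$

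If each $\hat u_j$ in (7) is replaced by $u_j$, the result is $f^{[K]}\in\mathcal B_K$. Projection onto $\mathcal B_K$ does not increase the distance to this function. It therefore suffices to bound $\|\hat u_j-u_j\|$.

Let $Q_\ell$ be the projection onto $E_\ell$. For $e\in E_\ell$ we have $\langle gh_\ell,e\rangle=\langle Q_\ell v_\ell,e\rangle$. Proposition 1 and a union bound over the $1/2$-net give
$$\|\hat v_\ell-Q_\ell v_\ell\|\le C\sqrt{d_\ell\ell^p}/n,$$
except with probability at most $2\cdot5^{d_\ell}e^{-3d_\ell}\le2e^{-d_\ell}$. In both constructions $d_\ell\ge\log^4n$. By (5) and (E.1), with high probability,
$$\|\hat u_j-u_j\|\le C\Delta_{K,L}^{1/2}+\sum_{\ell\le L}\Big\{\operatorname{dist}(v_\ell,E_\ell)+C\frac{\sqrt{d_\ell\ell^p}}n\Big\}.$$

For the full correction the distances vanish and the sum is at most $C\sqrt{KL^p}/n$. This proves (8).

For the reduced correction, level $\ell_0$ contributes at most $C\sqrt{K/n}$. By Proposition 3 and $d_\ell=\ell(L/\ell)^p$, the other levels contribute at most
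$$C\sum_{\ell_0<\ell\le L}\Big\{\frac{\sqrt{\ell L^p}}n+\bar\delta\,\ell^{-\beta}\Big(\frac\ell L\Big)^{p/2}+\frac{K^{1/4}\ell^{p/4-\beta}}{\sqrt n}\Big\}.$$
We bound the three parts in turn.

- The first sums to at most $CL^{(p+1)/2}/n$.
- Since $\beta<p/2$, the second sums to at most $C\bar\delta L^{-\beta}$, which is covered by (E.1).
- If $\beta<p/4$, the third sums to at most $CL^{-\beta}(KL^p/n^2)^{1/4}$. If $\beta\ge p/4$, it sums to at most $CK^{1/4}n^{-1/2}\log n\le C\sqrt{K/n}$, because $K\ge\log^4n$.

This proves (9). ∎

## Appendix F. Proof of Proposition 5

For $r>0$ put $K_*=r^{-1/s}$ and $L_*=(\delta/r)^{1/\beta}$. For $\delta>0$, direct substitution gives
$$\begin{aligned}r^2\ge T_0&\iff K_*/n\le r^2,&\qquad r^2\ge T_1&\iff K_*L_*^p/n^2\le r^2,\\ r^2\ge T_2&\iff L_*^{p+1}/n^2\le r^2,&\qquad r^2\ge T_3&\iff K_*L_*^p/n^2\le\delta^4 .\end{aligned}\tag{F.1}$$
The same equivalences hold with all inequalities reversed.

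Take $r^2=\Psi_n(\delta)$, so that $T_0\le r^2\le Cn^{-c}$. Let $K$ and $L$ be the least powers of two with $K\ge K_*$ and $L\ge\max(\ell_0,L_*)$. Then $K\in\mathcal K$.

In $T_1$ and $T_2$, the exponent of $\delta$ is less than $2$ and the exponent of $1/n$ is less than $4\beta/(2\beta+p)$. Hence $\delta^2\zeta_n^4\le C\min(T_1,T_2)\le Cr^2$, and so $\Delta_{K,L}\le Cr^2$. There are three cases.

1. Suppose $L=\ell_0$, which includes $\delta=0$. Then $KL^p/n^2\le CK/n\le Cr^2$, and we use (8).
2. Suppose $L>\ell_0$ and $r^2\ge T_1$. Then $L<2L_*$, so (F.1) gives $KL^p/n^2\le Cr^2$. We again use (8).
3. Suppose $L>\ell_0$ and $r^2\ge T_2+T_3$. Then (F.1) gives $L^{p+1}/n^2\le Cr^2$ and $KL^p/n^2\le C\delta^4$. If $K\le L$, we use (8). If $K>L$, we use (9), whose last term is at most $C\delta^2L^{-2\beta}\le Cr^2$. Its condition $\beta<p/2$ holds because $n^{1/p}<L_*\le r^{-1/\beta}<n^{1/(2\beta)}$.

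In every case,
$$\min(K,L)\,L^p/n^2\le Cr^2 .\tag{F.2}$$
Since $p\ge2$ and $r\to0$, this gives $L\le n$, so $L\in\Lambda$. Thus, with high probability, one of the candidates is within $Cr$ of $f$.

In the final selection, $N\le C\log^2n\le C\min(K,L)$. By (F.2), the remainder $\rho$ of Proposition 2 is at most $Cr$. Therefore $\|\hat f-f\|\le Cr$ with high probability. The loss never exceeds $4M_1^2$, so the exceptional event adds at most $C/n\le CT_0$ to the risk. ∎

## Appendix G. Proof of Proposition 6

Fix a non-zero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$ and $\int\psi=0$. For $0\le k<K/2$ and $\omega\in\{-1,1\}^{K/2}$, define
$$w_k(x)=\psi(Kx-k)-\psi(Kx-k-K/2),\qquad w_\omega=\sum_k\omega_kw_k .$$
Each of these functions satisfies
$$|w|\le1,\qquad w(x+\tfrac12)=-w(x),\tag{G.1}$$
with arguments taken modulo 1. Also $\|w_\omega\|_{W_2^s}\le CK^s$, directly for integer $s$ and by interpolation otherwise. By the Varshamov–Gilbert bound [25], there is a set $\Omega$ of sign vectors with $\log|\Omega|\ge cK$ and $\|w_\omega-w_{\omega'}\|\ge c$ for distinct $\omega,\omega'\in\Omega$.

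We use Fano's inequality in the following form. If laws indexed by $\Omega$ all have Kullback–Leibler divergence at most $\mathsf k$ from one fixed law, then every test among them has average error probability at least $1-(\mathsf k+\log2)/\log|\Omega|$.

Below, $c_1>0$ is a sufficiently small constant, and the constants $C$ do not depend on it.

The bound $cT_0$ is classical. Take $h=1$ and $m=c_1K^{-s}w_\omega(x_1)$ with $K\asymp n^{1/(2s+1)}$. The divergences from the model $m=0$ are at most $Cc_1^2K$, and Fano's inequality applies.

It remains to prove the bound $cr^2$ when
$$r^2:=\min\{T_1,\max(T_2,T_3)\}\ge T_0 .$$
Since $T_0\le r^2\le T_1$, (F.1) gives $K_*/n\le r^2\le K_*L_*^p/n^2$, so $L_*^p\ge n$. Let $L$ be the least power of two with $L\ge L_*$. For large $n$ it is divisible by 8. Set
$$\gamma=c_1L^{-\beta},\qquad\tau=c_1\delta,\qquad b=8\tau,$$
so that $2^{-\beta}c_1^2r\le\gamma\tau\le c_1^2r$.

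### Construction of the designs and regression functions

Read the first coordinate modulo 1, and let $I_i=[i/L,(i+1)/L)$. For $(i_1,\dots,i_p)\in\{0,\dots,L-1\}^p$ with $i_1\equiv i_2\pmod4$, define the cell
$$R=(I_{i_1-1}\cup I_{i_1}\cup I_{i_1+1}\cup I_{i_1+2})\times I_{i_2}\times\dots\times I_{i_p}.$$
These cells have volume $4L^{-p}$ and partition the cube.

Fix $\chi\in C_c^\infty(-1,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[0,1]$. For $w$ satisfying (G.1), define on each cell
$$\Phi=\prod_{j\ge2}\psi(Lx_j-i_j),\qquad B=\chi(Lx_1-i_1)\,\Phi,$$
$$A_w=\big\{w(x_1)\mathbf 1_{I_{i_1}}(x_1)-w(x_1-2/L)\mathbf 1_{I_{i_1+2}}(x_1)\big\}\Phi .$$
Let $\eta$ be a function equal to an independent uniform sign on each cell, and put
$$h=1+\gamma\eta B,\qquad\bar m_w=\tau A_w(\eta-\gamma B).$$

The function $B$ integrates to zero on each cell and vanishes near the cell's boundary, and $\|\eta B\|_{C^\beta}\le CL^\beta$. Thus $h$ satisfies (A1) for small $c_1$.

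Within a cell, $A_w$ integrates to zero along each coordinate separately. Since $p\ge2$, this gives $\mathcal A(\eta A_w)=0$. Moreover,
$$A_wB=w(x_1)\,\Phi^2\,\mathbf 1\{\lfloor Lx_1\rfloor\equiv\lfloor Lx_2\rfloor\ (\mathrm{mod}\ 4)\}.$$
Its integral over $x_1$ vanishes by (G.1), because 8 divides $L$. Its integral over $\mathbf x_{(-1)}$ is $\kappa_0w(x_1)$, where $\kappa_0=\frac14\|\psi\|^{2(p-1)}$. Hence, for every $\eta$,
$$\mathcal A\bar m_w=-\kappa_0\gamma\tau\,w(x_1).\tag{G.2}$$
We also have $|\bar m_w|\le2\tau$ and $\|A_w\|^2=2\kappa_0\|w\|^2\le\|w\|^2$.

### Computations for an auxiliary model

In the auxiliary model, $\mathbf X\sim h$ and $Y=\pm b+\varepsilon$. Here $\varepsilon$ is an independent standard normal variable, and the sign is drawn so that $\mathbb E[Y\mid\mathbf X]=\bar m_w(\mathbf X)$.

Let $\mu=\frac12\mathcal N(b,1)+\frac12\mathcal N(-b,1)$. Since $h\bar m_w=\tau\eta A_w(1-\gamma^2B^2)$, the density of $(\mathbf X,Y)$ with respect to $d\mathbf x\,d\mu$ is
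$$1+\eta(\gamma B+q_w),\qquad q_w=\tau A_w(1-\gamma^2B^2)\,\frac{\tanh(by)}b .$$
For small $c_1$ we have $|\gamma B+q_w|\le\gamma+1/8\le1/2$. On each cell, $\gamma B$ and $q_w$ have integral zero and are orthogonal. Also $\int b^{-2}\tanh^2(by)\,d\mu\le1+b^2\le2$.

Let $\mathbb Q_w$ be the law, averaged over $\eta$, of a sample from this model whose size is Poisson with mean $2n$. We claim that
$$\mathrm{KL}(\mathbb Q_w,\mathbb Q_0)\le Cn^2L^{-p}(\gamma^2\tau^2+\tau^4)\|w\|^2,\tag{G.3}$$
where $\mathbb Q_0$ corresponds to $w=0$. We also claim that, if $w'=\pm w$ on each $I_i$ with a sign that may depend on $i$, then
$$\mathrm{KL}(\mathbb Q_w,\mathbb Q_{w'})\le Cn^2L^{-p}\gamma^2\tau^2\|w\|^2.\tag{G.4}$$

These laws are products over the cells, so consider one cell $R$. Let $\mathbb E_0$ refer to the Poisson process on $R\times\mathbb R$ with intensity $2n\,d\mathbf x\,d\mu$. Its number of points $n_R$ has mean $\lambda=8nL^{-p}\le8$. For $u=\gamma B+q_w$, the likelihood ratio of the mixture with respect to this process is
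$$\mathcal L_u=\tfrac12\prod_i\{1+u(\mathbf X_i,Y_i)\}+\tfrac12\prod_i\{1-u(\mathbf X_i,Y_i)\}\ge2^{-n_R}.$$

Write $[u,u']=4n\int_{R\times\mathbb R}uu'\,d\mathbf x\,d\mu$. The Poisson formula
$$\mathbb E_0\prod_i\varphi(\mathbf X_i,Y_i)=\exp\Big\{2n\int_{R\times\mathbb R}(\varphi-1)\,d\mathbf x\,d\mu\Big\}$$
gives $\mathbb E_0[2^{n_R}\mathcal L_u\mathcal L_{u'}]=e^\lambda\cosh[u,u']$. Bounding the Kullback–Leibler divergence by the chi-square divergence, the contribution of the cell is at most
$$\mathbb E_0\frac{(\mathcal L_u-\mathcal L_{u'})^2}{\mathcal L_{u'}}\le e^8\big(\cosh[u,u]-2\cosh[u,u']+\cosh[u',u']\big).$$

Put
$$x_R=[\gamma B,\gamma B]\le2\lambda\gamma^2,\qquad y_R=[q_w,q_w]\le8n\tau^2\int_RA_w^2\le4\lambda\tau^2 .$$
For $u'=\gamma B$, the bracket equals $\cosh(x_R+y_R)-\cosh x_R\le Cy_R(x_R+y_R)$. For $u'=\gamma B-q_w$, it equals $4\sinh x_R\sinh y_R\le Cx_Ry_R$. Under the hypothesis of (G.4), $q_{w'}=\pm q_w$ on each cell. Summing over the cells, with $\sum_Ry_R\le8n\tau^2\|w\|^2$, proves (G.3) and (G.4).

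Let $K'$ be the least power of two with $K'\ge K_*$. We choose $K$ as follows.

- If $r^2\le T_3$, take $K=K'$. By (F.1), $\max(r^2,\delta^4)\le KL^p/n^2$. Then (G.3) gives $\mathrm{KL}(\mathbb Q_{w_\omega},\mathbb Q_0)\le Cc_1^4K$.
- Otherwise $r^2\le T_2$, and we take $K=\min(K',L)$. By (F.1), $r^2\le KL^p/n^2$. Each $I_i$ lies in one dyadic interval of length $1/K$, so (G.4) gives $\mathrm{KL}(\mathbb Q_{w_\omega},\mathbb Q_{w_{\omega'}})\le Cc_1^4K$ for all $\omega,\omega'$.

In both cases $K\ge n^c$. For small $c_1$, Fano's inequality shows that every test of $\omega\in\Omega$ has average error probability at least $1/2$. The Poisson sample contains at least $n$ observations except with probability $e^{-cn}$. Every test based on $n$ observations from the auxiliary model therefore has average error probability at least $1/3$.

### Passage to Gaussian errors

Split the cube into $J^p$ equal subcubes. Let $V$ be constant on each of them, with independent values uniform on $[-b,b]$. For $w=w_\omega$, define
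$$m^\circ=b\operatorname{sign}(\bar m_w-V),\qquad m=m^\circ-\mathcal A(m^\circ-\bar m_w).$$
Then $\mathcal Am=\mathcal A\bar m_w$ and $\|m\|_\infty\le4pb\le\delta$. By (G.2), the only non-zero component of $\mathcal Am$ has Sobolev norm at most $Cc_1^2rK^s\le M$. So for every $(\omega,\eta,V)$, the model $Y=m(\mathbf X)+\varepsilon$ with $\mathbf X\sim h$ and standard normal errors belongs to $\mathcal P(s,\beta,\delta)$.

We have $\mathbb E_Vm^\circ(\mathbf x)=\bar m_w(\mathbf x)$. If the design points lie in distinct subcubes, the responses $m^\circ(\mathbf X_i)+\varepsilon_i$, averaged over $V$, have exactly the conditional law of the auxiliary model. Two design points share a subcube with probability at most $Cn^2J^{-p}$.

For fixed $x_j$, the integral $\int(m^\circ-\bar m_w)\,d\mathbf x_{(-j)}$ is a sum of $J^{p-1}$ independent centered terms, each bounded by $2bJ^{1-p}$. Hence $\mathbb E_V\|m-m^\circ\|^2\le CJ^{1-p}$. By Pinsker's inequality, replacing $m^\circ$ by $m$ changes the law of the sample by at most $C\sqrt{nJ^{1-p}}$ in total variation.

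With $n$ fixed, take $J$ large. Every test of $\omega$ in the Gaussian model, averaged over $(\eta,V)$, then has average error probability at least $1/4$. By (G.2), the additive parts for distinct $\omega\in\Omega$ are at distance at least $cr$ from each other. Applying this to the test that picks the additive part nearest to $\tilde f$ gives $\sup\mathbb E\|\tilde f-f\|^2\ge cr^2$. ∎

## Appendix H. Proof of Proposition 7

By Proposition 6 we may assume $r^2:=T_1\ge T_0$. Use the construction of Appendix G with this $r$, taking $K$ and $L$ to be the least powers of two with $K\ge K_*$ and $L\ge L_*$. As before, $L^p\ge n$ and $r^2\le KL^p/n^2$.

Let $\omega$ be uniform on $\{-1,1\}^{K/2}$ and independent of $\eta$. Consider the Gaussian model with design $h$ and regression function $\bar m_{w_\omega}=\sum_k\omega_k\bar m_{w_k}$. It belongs to $\mathcal P(s,\beta,\delta)$. Its additive part is $\sum_k\omega_kF_k$, where the functions $F_k=-\kappa_0\gamma\tau w_k(x_1)$ are orthogonal and $\sum_k\|F_k\|^2\ge cr^2$.

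Write $\tilde\omega_k=\langle\tilde f,F_k\rangle/\|F_k\|^2=\sum_i\alpha_{ik}Y_i$. The weights $\alpha_{ik}$ depend only on the design, which is independent of $\omega$ and of the errors. Averaging over $\omega$ and the errors removes the cross terms, so
$$\mathbb E(\tilde\omega_k-\omega_k)^2\ge\mathbb E\Big[\Big(\sum_i\alpha_{ik}\bar m_{w_k}(\mathbf X_i)-1\Big)^2+\sum_i\alpha_{ik}^2\Big]=:e_k .$$

Now apply the same statistic $\tilde\omega_k$ in the two auxiliary models $w=\pm w_k$. There $Y$ has conditional mean $\pm\bar m_{w_k}$ and conditional variance at most 2. So $\tilde\omega_k$ estimates the sign with mean squared error at most $2e_k$.

On the other hand, $\|w_k\|^2\le2/K$, and (G.4) gives $\mathrm{KL}(\mathbb Q_{w_k},\mathbb Q_{-w_k})\le Cc_1^4$. By Pinsker's inequality, for small $c_1$ every test of the sign based on $n$ observations has average error probability at least $1/4$. Hence $e_k\ge1/8$. Bessel's inequality now yields
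$$\mathbb E\|\tilde f-f\|^2\ge\sum_k\|F_k\|^2e_k\ge cr^2=cT_1 .\qquad∎$$
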